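# Sparse completely positive programs have doubly nonnegative reformulations of order at most five, or no semidefinite reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic optimization problems (QOPs) in nonnegative variables whose data have a given sparsity graph $G$. Let $\kappa(G)$ be the least block order of a semidefinite program that represents their completely positive relaxation exactly, with any number of blocks and auxiliary variables allowed. We determine $\kappa(G)$ for every graph. We show that (i) its values are $1,2,3,4,5$ and $\infty$, (ii) each condition $\kappa(G)\le k$ is described by at most three excluded minors, and (iii) a finite value is always attained by doubly nonnegative constraints on principal submatrices. Hence, when the doubly nonnegative relaxation fails for a sparsity pattern, every other semidefinite formulation fails too. This already happens for a tridiagonal QOP in four variables. The lower bounds follow by converting semidefinite representations with blocks of order $k$ into sums of squares of $k$-term polynomials with fractional exponents.

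## 1 Introduction

Many nonconvex QOPs can be rewritten as completely positive programming (CPP) problems. In computation, the CPP cone is usually replaced by the larger doubly nonnegative (DNN) cone. Kim, Kojima and Toh [11] proved that nothing is lost in this step when the aggregated sparsity is a block-clique graph with cliques of at most four nodes. Their reformulation uses blocks of order at most four. We ask what other semidefinite programs (SDPs) can achieve. *For which sparsity graphs does some exact SDP reformulation exist, and how large must its blocks be?*

We use the conic optimization model of [11]. For a cone $\mathbb K$ of symmetric $n\times n$ matrices, let
$$
\zeta(\mathbb K)=\inf\left\{\langle Q^0,X\rangle:\ \begin{array}{l}X\in\mathbb K,\ X_{11}=1,\\ \langle Q^p,X\rangle=0\ (p\in I_{\rm eq}),\ \ \langle Q^p,X\rangle\le0\ (p\in I_{\rm ineq})\end{array}\right\}.
$$
The cone $\Gamma^n=\{xx^T:x\ge0\}$ gives a QOP, and its convex hull $\mathbb{CPP}^n$ gives the CPP relaxation. We also use
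$$
\mathbb{DNN}^n_k=\{X:\ X_{ij}\ge0\text{ for all }i,j,\ \ X_C\succeq0\text{ for all index sets }C\text{ with }|C|\le k\}.
$$
For $k\ge n$ this is the usual DNN cone.

Suppose that the nonzero off-diagonal entries of all $Q^p$ lie on the edges of a graph $G$. Then only the projection $\mathbb{CPP}(G)$ of $\mathbb{CPP}^n$ onto the diagonal and the edges matters. Let $\kappa(G)$ be the least $k\ge1$ such that $\mathbb{CPP}(G)$ has an SDP representation with blocks of order at most $k$, and let $\kappa(G)=\infty$ if there is none. This is the semidefinite extension degree [2] of $\mathbb{CPP}(G)$.

The answer involves three kinds of graphs.

- The *theta graph* $\Theta(l_1,\dots,l_r)$, $r\ge3$, is the simple graph formed by $r$ internally disjoint paths of lengths $l_1,\dots,l_r$ between two nodes $u,v$.
- The graph $D_n$, $n\ge4$, has $n$ nodes and is obtained from $K_4$ by replacing one edge with a path.
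- The *fan* $F_5$ is a path on four nodes (the rim) together with a node adjacent to all four (the hub).

Our main result, Theorem 4.4, states that $\kappa(G)\le k$ if and only if $G$ has no minor in the set $\mathcal M_k$ below. In that case $\mathbb{DNN}^n_k$ itself is an exact reformulation.

| $k$ | Excluded minors $\mathcal M_k$ | Graph blocks allowed, in addition to earlier rows |
|---|---|---|
| $1$ | $K_2$ | isolated nodes |
| $2$ | $K_3$ | edges |
| $3$ | $\Theta(1,2,2)$ | cycles |
| $4$ | $F_5,\ \Theta(1,2,2,2,2),\ \Theta(1,2,2,3)$ | $D_n$, theta graphs with three paths, $\Theta(1,2,2,2)$, $\Theta(2,2,2,2)$ |
| $\ge5$ | $F_5,\ \Theta(1,2,2,2,2)$ | all theta graphs with four paths |

The dense case was known. Averkov [2] proved $\kappa(K_n)=n$ for $n\le4$, and Bodirsky, Kummer and Thom [3] proved $\kappa(K_n)=\infty$ for $n\ge5$. The table shows that the obstruction to an SDP reformulation already appears at treewidth two. It also shows that the value five occurs, although no block-clique graph has it. For the related box-constrained problem, sufficient graph conditions for SDP representability are given in [10].

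Exactness of the full DNN relaxation has been studied in dual form under the name *SPN graphs*. Shaked-Monderer [13] proved it for cycles, theta graphs with three paths, $D_n$, $\Theta(1,2,2,2)$ and $\Theta(2,2,2,2)$, and showed that it fails for $F_5$. Hogben and Shaked-Monderer [9] conjectured that $F_5$ is the only excluded minor. Drury [7] then found that exactness also fails for $\Theta(1,2,2,2,2)$. These results concern one relaxation and do not address block orders. Our lower bounds apply to all SDP formulations. Our upper bounds give the optimal block order and also cover the remaining theta graphs with four paths.

The proofs draw on the following earlier results and ideas.

- (a) A copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix [4].
- (b) A positive semidefinite matrix whose graph lies in a chordal graph is a sum of positive semidefinite matrices supported on cliques of that graph [1].
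- (c) Irreducible copositive matrices can be described through their zeros [5], and the reductions of [13] simplify their graphs.
- (d) SDP representations can be studied over real closed fields, through Scheiderer's tensor evaluation [12] and the Hahn series method of [3].

Section 2 collects facts on graphs, zeros and SDP representations. Section 3 proves the upper bounds. Section 4 proves the lower bounds and the main theorem. Section 5 applies the theorem to three families of QOPs, and Section 6 discusses its scope.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $G$ be a simple graph on $N=\{1,\dots,n\}$. A *block* of a graph is a maximal connected subgraph without a cut node. We write $\mathbb S(G)$ for the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and $\pi_G$ for the orthogonal projection onto it.

The cone $\mathbb{CPP}(G)=\pi_G(\mathbb{CPP}^n)$ is closed, because the diagonal of a CPP matrix bounds all its entries. Its dual in $\mathbb S(G)$ is the cone of sparse copositive matrices,
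$$
\mathcal C(G)=\{A\in\mathbb S(G):x^TAx\ge0\text{ for all }x\ge0\}.
$$
The graph $G(A)$ has an edge $ij$ whenever $i\neq j$ and $A_{ij}\ne0$. The edge is *positive* or *negative* according to the sign of $A_{ij}$. We write $A_S$ for a principal submatrix, $x_S$ for a subvector and $t_+$ for $\max\{t,0\}$.

A matrix is *$k$-decomposable* if it is the sum of a nonnegative symmetric matrix and of positive semidefinite matrices that are each supported on at most $k$ indices. Such a matrix has nonnegative inner product with every element of $\mathbb{DNN}^n_k$. By (b), a positive semidefinite matrix whose graph has treewidth at most $k-1$ is $k$-decomposable. Cycles and theta graphs have treewidth two, and adding a node raises treewidth by at most one.

### 2.2 Theta graphs and excluded minors

Case analyses related to the next lemma appear in [9, 13].

**Lemma 2.1.** *A 2-connected graph without an $F_5$ minor is a cycle, a theta graph or some $D_n$.*

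*Proof.* Suppose that $G$ is not a cycle. Then it contains a theta graph. Among its subgraphs that are theta graphs or of type $D_n$, choose $H$ with the most edges. If $H\ne G$, there is a path $R$, edge-disjoint from $H$, that meets $H$ exactly in its two ends $p\ne q$. We find an $F_5$ minor in each case.

First let $H$ be a theta graph. By maximality, $\{p,q\}\ne\{u,v\}$.

- Suppose that $p,q$ lie on one path. By symmetry, their order is $u,p,q,v$ with $q\ne v$. Contract the part from $u$ to $p$. One of the two routes from $p$ to $q$ has an inner node $a$, and another path of $H$ has an inner node $b$. Take hub $u$ and rim $a,q,v,b$.
- Suppose that $p,q$ are inner nodes of different paths and $H$ has at least four paths. One of the remaining paths has an inner node $b$. Take hub $u$ and rim $p,q,v,b$.
- Otherwise $H\cup R$ is a subdivision of $K_4$. By maximality, two edges $e,f$ of $K_4$ carry inner nodes $a,b$. Choose ends $c\in e\setminus f$ and $d\in f\setminus e$. Contract the path between the other two branch nodes to form the hub, and take rim $a,c,d,b$.

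Now let $H$ be of type $D_n$, with branch nodes $u,v,c,d$ and a path $\Pi$ in place of $uv$. If $R$ joins an inner node $p$ of $\Pi$ to $c$, take hub $c$ and rim $u,p,v,d$. The case of $d$ is symmetric. In all other cases, $G$ has a minor consisting of $K_4$ and a fifth node with two neighbors. This graph contains $F_5$. ∎

The last two columns of the table therefore describe the same graphs. Indeed, a theta graph with at least five paths has a $\Theta(1,2,2,2,2)$ minor. One with four paths, at least one of length three or more, has a $\Theta(1,2,2,3)$ minor. Conversely, the members of $\mathcal M_k$ are 2-connected for $k\ge2$, so they can occur only within one block. A 2-connected minor of a theta graph is a cycle or arises by dropping and shortening paths. A 2-connected minor of $D_n$ is a cycle, a theta graph with three paths or some $D_{n'}$.

### 2.3 Zeros of copositive matrices

A *zero* of a copositive matrix $A$ is a nonzero vector $z\ge0$ with $z^TAz=0$.

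**Lemma 2.2.** *Let $A$ be copositive of order $n\ge2$.*

*(i) If $z$ is a zero, then $Az\ge0$, and $(Az)_i=0$ for $i\in\operatorname{supp}z$.*

*(ii) If $z$ is a zero and $(Az)_j=0$, then $A_S\succeq0$ for $S=\operatorname{supp}z\cup\{j\}$.*

*(iii)* [5, Theorem 2.6] *Let $i,j\in N$, possibly equal. If $A_{ij}=A_{ji}$ cannot be decreased without losing copositivity, then some zero $z$ satisfies $z_i+z_j>0$ and $(Az)_i=(Az)_j=0$.*

Part (i) is the first-order optimality condition at $z$. For (ii), let $y$ be supported on $S$, with its sign chosen so that $y_j\ge0$. For small $\tau>0$, the vector $z+\tau y$ is nonnegative and has value $\tau^2y^TAy$.

### 2.4 Semidefinite lifts

A *$k$-lift* of a nonempty set $F$ is a representation
$$
F=\{\Phi(Y):Y\in\mathcal K,\ \mathcal L(Y)=b\},\tag{1}
$$
where $\Phi,\mathcal L$ are linear and $\mathcal K$ is a finite product of positive semidefinite cones of orders at most $k$. Thus $\kappa(G)\le k$ means that $\mathbb{CPP}(G)$ has a $k$-lift.

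Replace $\mathcal K$ by its smallest face containing all feasible $Y$. This makes (1) strictly feasible without increasing the block orders. Conic duality then gives
$$
F^*:=\{A:\langle A,X\rangle\ge0\ \forall X\in F\}=\{A:\ \exists\lambda,\ \Phi^*(A)-\mathcal L^*(\lambda)\in\mathcal K,\ b^T\lambda\ge0\}.\tag{2}
$$
Hence $F^*$ and $F^{**}$ also have $k$-lifts.

**Lemma 2.3.** *If $H$ is a minor of $G$, then $\kappa(H)\le\kappa(G)$.*

*Proof.* Deleting a node or an edge is a coordinate projection of $\mathbb{CPP}(G)$. To contract an edge $ij$, first impose $X_{ii}-2X_{ij}+X_{jj}=0$. This forces $x_i=x_j$ in every summand $xx^T$ of a CPP completion. A coordinate projection of this section is $\mathbb{CPP}(G/ij)$. Both operations preserve $k$-lifts. ∎

## 3 Exploiting theta graph structures for upper bounds

**Theorem 3.1.** *If $G$ has no minor in $\mathcal M_k$, then every $A\in\mathcal C(G)$ is $k$-decomposable.*

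The proof occupies this section. In [11], a subproblem attached at one node is summarized by one number. A path of a theta graph is attached at two nodes, and we summarize it by a function of one variable with at most two breakpoints. The order of these breakpoints locates a large positive semidefinite submatrix.

### 3.1 Reduction to a minimal counterexample

Suppose that the theorem fails for some $k$. Choose a counterexample $A$ of least order $n$ and, subject to that, with the fewest edges. Put $G=G(A)$. Clearly $n\ge2$.

Decrease the diagonal entries and the positive off-diagonal entries, one at a time, as far as copositivity permits. The matrix remains a counterexample, so by minimality no positive edge reaches zero. An entry that cannot be decreased keeps this property when other entries are decreased. We obtain the following properties, using reductions from [13].

**(P1)** *The conclusion of Lemma 2.2(iii) holds whenever $i=j$ or $ij$ is a positive edge.*

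**(P2)** *The negative edges form a connected spanning subgraph.* Otherwise $A\ge A_S\oplus A_{N\setminus S}$ entrywise for some nonempty proper subset $S$, and minimality applies to both summands. In particular, every diagonal entry is positive and $k\ge2$. By (a), $n\ge3$.

**(P3)** *$G$ is 2-connected, and so $k\ge3$.* Suppose that a cut node $c$ splits $G$ into parts on $N_1,N_2$ with $N_1\cap N_2=\{c\}$. Let $\mu$ be the infimum of $x^TA_{N_2}x$ over $x\ge0$ with $x_c=1$. Then $A'=A_{N_2}-\mu e_ce_c^T$, extended by zeros, is copositive. The matrix $A-A'$ is supported on $N_1$. It is copositive too, as one sees by minimizing $x^TAx$ over the variables in $N_2\setminus\{c\}$. Minimality applies to both matrices.

**(P4)** *No node $j$ of degree two meets two negative edges.* Otherwise write
$$
x^TAx=(Ax)_j^2/A_{jj}+\widetilde x^T\widetilde A\widetilde x,
$$
where $\widetilde x$ omits $x_j$. The square involves three variables. For $\widetilde x\ge0$ it vanishes at a nonnegative value of $x_j$, so $\widetilde A$ is copositive. The graph of $\widetilde A$ is a minor of $G$, and minimality applies.

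Properties (P2) and (P4) exclude cycles. By Lemma 2.1, $G$ is a theta graph or $D_n$. Hence $k\ge4$, and $n\ge5$ by (a).

Consider a path whose inner nodes have degree two in $G$. By (P2) it has at most one positive edge, and by (P4) it has no two consecutive negative edges. If its length is at least two, its signs are therefore
$$
(-,+),\qquad(+,-)\qquad\text{or}\qquad(-,+,-).\tag{3}
$$

We will use the following construction, which underlies [13, Lemma 3.1]. Suppose that $A_S\succeq0$ is the Gram matrix of vectors $g_i$ $(i\in S)$. Let $j\notin S$, and let $z$ be a zero supported in $S\cup\{j\}$ with $z_j>0$. Define
$$
g_j=-\frac1{z_j}\sum_{i\in S}z_ig_i.\tag{4}
$$
Lemma 2.2(i) gives
$$
\|g_j\|^2=A_{jj},\qquad \langle g_i,g_j\rangle=A_{ij}-(Az)_i/z_j\le A_{ij}\quad(i\in S).\tag{5}
$$

**(P5)** *There is no set $S$ with $|S|\ge n-1$ such that $A_S\succeq0$ and $G(A_S)$ has treewidth at most two.* If $S=N$, then $A$ is 3-decomposable. If $S=N\setminus\{j\}$, then (P1) supplies a zero with $z_j>0$. The resulting Gram matrix $P$ satisfies $P\le A$ entrywise and has treewidth at most three. So $A$ is 4-decomposable.

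### 3.2 The graphs $D_n$

Let $G=D_n$ have branch nodes $u,v,c,d$ and a path $\Pi$ in place of $uv$. Since $n\ge5$, the signs on $\Pi$ are as in (3). Let $ab$ be its positive edge, with $a$ nearer to $u$. Possibly $a=u$ or $b=v$.

By (P1), there is a zero $z$ with $z_a+z_b>0$ and $(Az)_a=(Az)_b=0$. If $a\ne u$, the equation $(Az)_a=0$ forces $z_u>0$. Similarly $z_v>0$ if $b\ne v$. Thus the support of $z$ contains all nodes of $\Pi$ except possibly one of $a,b$. By symmetry assume $z_a>0$.

Suppose that $z_c=z_d=0$. Split $z=z'+z''$, with supports in $\{u,a\}$ and $\{b,v\}$. Then
$$
0=z'^TAz'+z''^TAz''+2A_{ab}z_az_b,
$$
so all three terms vanish. Hence $Az''\ge0$ and $(Az)_b\ge A_{ab}z_a>0$, a contradiction.

We may therefore assume $z_c>0$. By Lemma 2.2(ii), $A_{N\setminus\{d\}}\succeq0$. Its graph is a cycle, which contradicts (P5).

### 3.3 Theta graphs

Now $G$ is a theta graph with three or four paths. By (P2), one path has only negative edges, and by (P4) it is the edge $uv$. The other $m\in\{2,3\}$ paths have signs as in (3). Let $a_ib_i$ be the positive edge of path $i$, with $a_i$ nearer to $u$, and let $W_i$ be the set of inner nodes of this path. After a positive diagonal scaling, the diagonal entries on each $W_i$ equal one.

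Each $A_{W_i}$ is positive definite. To see this when $W_i=\{a_i,b_i\}$, take the zero given by (P1) for $a_ib_i$. As in Section 3.2, its $u$-coordinate is positive, so $A_{\{u,a_i,b_i\}}\succeq0$. A null vector of $A_{W_i}$ must then be annihilated by row $u$. Since $A_{ua_i}\ne0=A_{ub_i}$, its $a_i$-coordinate vanishes, and hence so does the vector.

**The parametric minimizer.** For $t\in[0,1]$, let $z(t)$ be the unique minimizer of $x^TAx$ over $x\ge0$ with $(x_u,x_v)=(1-t,t)$. Put $w(t)=Az(t)$. Every zero of $A$ is a positive multiple of some $z(t)$.

The minimization separates over the paths. Drop the index $i$, and put $\alpha=-A_{ua}$ if $a$ is inner, $\beta=-A_{vb}$ if $b$ is inner, and $\gamma=A_{ab}$. If both nodes are inner, then $0<\gamma<1$ and
$$
(z_a,z_b)=\begin{cases}(\alpha x_u,\ 0),&t\le r,\\[2pt] (\alpha x_u-\gamma\beta x_v,\ \beta x_v-\gamma\alpha x_u)/(1-\gamma^2),&r\le t\le s,\\[2pt] (0,\ \beta x_v),&t\ge s.\end{cases}
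$$
Here $0<r<s<1$ are defined by $\beta r=\gamma\alpha(1-r)$ and $\gamma\beta s=\alpha(1-s)$. If $b=v$, then $z_a=(\alpha x_u-\gamma x_v)_+$; we let $s$ be its breakpoint and put $r=0$. If $a=u$, then $z_b=(\beta x_v-\gamma x_u)_+$; we let $r$ be its breakpoint and put $s=1$.

Thus path $i$ has an interval $I_i=[r_i,s_i]$ of positive length. For those of $a_i,b_i$ that are inner nodes,
$$
\begin{aligned}
z_{a_i}(t)>0&\iff t<s_i,&\qquad w_{a_i}(t)=0&\iff t\le s_i,\\
z_{b_i}(t)>0&\iff t>r_i,& w_{b_i}(t)=0&\iff t\ge r_i.
\end{aligned}\tag{6}
$$

**Cells.** The points $r_i,s_i$ divide $(0,1)$ into open intervals, which we call *cells*. On a cell $J$, the support $S$ of $z(t)$ is constant. It contains $W_i$ if $J\subset I_i$. From $W_i$ it omits exactly $a_i$ if $J$ is to the right of $I_i$, and exactly $b_i$ if $J$ is to the left.

Let $W=S\setminus\{u,v\}$, and let $B$ be the $2\times2$ Schur complement of $A_W$ in $A_S$. For $y,y'\in\mathbb R^S$,
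$$
y^TA_Sy'=(y_u,y_v)B(y'_u,y'_v)^T+(A_Sy)_W^TA_W^{-1}(A_Sy')_W.\tag{7}
$$
Moreover $w_W(t)=0$ on the closure $\bar J$.

Call $J$ *stationary* if $w_u(t_0)=w_v(t_0)=0$ for some $t_0\in\bar J$. In that case $w_S(t_0)=0$, so (7) gives $B(1-t_0,t_0)^T=0$. Consequently
$$
(1-t,t)B(1-t',t')^T=\sigma(t-t_0)(t'-t_0)\quad\text{for all }t,t'\tag{8}
$$
with a constant $\sigma$. Evaluating (7) at $y=y'=z_S(t)$ for $t\in J$ shows that $\sigma\ge0$. Hence $A_S\succeq0$ for every stationary cell.

Every $I_i$ contains a stationary cell. Indeed, (P1) gives a zero $z(t_0)$ with $w_{a_i}(t_0)=w_{b_i}(t_0)=0$, and $t_0\in I_i$ by (6). If $0<t_0<1$, then $w_u(t_0)=w_v(t_0)=0$ by Lemma 2.2(i). If $t_0=0$, that lemma gives $w_u(0)=0$; also $r_i=0$, so $b_i=v$ and $w_v(0)=0$. The case $t_0=1$ is symmetric. Any cell in $I_i$ whose closure contains $t_0$ is therefore stationary.

**The middle cell.** If a stationary cell lies in at least $m-1$ of the intervals, its support omits at most one node, contrary to (P5). Thus $m=3$, and each stationary cell lies in at most one interval.

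Choose stationary cells $J_i\subset I_i$, and number the paths so that $J_1,J_2,J_3$ appear from left to right. Since $I_2$ contains neither $J_1$ nor $J_3$, we have $0<r_2<s_2<1$. So path 2 has length three. Then $G$ has a $\Theta(1,2,2,3)$ minor, and $k\ge5$.

The cell $J_2$ is to the right of $I_1$ and to the left of $I_3$. Its support is $S=N\setminus\{a_1,b_3\}$, and $A_S\succeq0$. Let $t_0$ be its stationary point. By (P1), there are zeros $z(t_1)$ and $z(t_3)$ with $z_{a_1}(t_1)>0$ and $z_{b_3}(t_3)>0$. Then
$$
t_1<s_1\le t_0\le r_3<t_3,\qquad r_2\le t_0\le s_2.\tag{9}
$$
In particular, these zeros are supported in $S\cup\{a_1\}$ and $S\cup\{b_3\}$. Use them in (4) to define $g_{a_1}$ and $g_{b_3}$.

We claim that $\langle g_{a_1},g_{b_3}\rangle\le0$. This number is a positive multiple of $y^TA_Sy'$, where $y=z_S(t_1)$ and $y'=z_S(t_3)$. The first term of (7) is nonpositive by (8) and (9). The second term splits over the three paths, and we evaluate it using (6) and (9).

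- Path 1 contributes zero. Its only possible node in $W$ is $b_1$, and $(A_Sy')_{b_1}=w_{b_1}(t_3)=0$.
- Path 3 contributes zero. Its only possible node in $W$ is $a_3$, and $(A_Sy)_{a_3}=w_{a_3}(t_1)=0$.
- On path 2, we have $(A_Sy)_{W_2}=(0,w_{b_2}(t_1))$ and $(A_Sy')_{W_2}=(w_{a_2}(t_3),0)$. Both vectors are nonnegative. The off-diagonal entry of $A_{W_2}^{-1}$ is $-\gamma/(1-\gamma^2)<0$, so the contribution is nonpositive.

This proves the claim. Together with (5), it shows that the Gram matrix $P$ of all the $g_i$ satisfies $P\le A$ entrywise. Since $P_S=A_S$, the graph of $P$ has treewidth at most four. Hence $A$ is 5-decomposable. This contradiction proves Theorem 3.1. ∎

## 4 Exploiting segments of zeros for lower bounds

### 4.1 From lifts to squares with few terms

A *fractional form of degree $\delta$* is a finite sum $\sum c_\alpha x^\alpha$ with real coefficients, where $\alpha\in\mathbb Q^n$, $\alpha\ge0$ and $\sum_i\alpha_i=\delta$. It is a continuous function on $\mathbb R^n_+$.

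The next lemma combines the ideas in (d). It refines the necessary condition of [3, Theorem 3.15] by keeping track of the block order. For sums of squares of ordinary polynomials with few terms, see [8].

**Lemma 4.1.** *Suppose that $\kappa(G)\le k$. For every $A\in\mathcal C(G)$ there are finitely many fractional forms $f_\nu$ of degree one, each with at most $k$ terms, such that*
$$
x^TAx=\sum_\nu f_\nu(x)^2\qquad(x\ge0).\tag{10}
$$

*Proof.* Order $\mathbb Q^n$ lexicographically. Let $R$ be the real closed field of Hahn series $\sum c_\alpha\epsilon^\alpha$ with real coefficients and well-ordered support in $\mathbb Q^n$. The valuation of a nonzero series is its least exponent. Put $\epsilon_i=\epsilon^{e_i}>0$.

Take a strictly feasible lift (1) of $\mathbb{CPP}(G)$. For every real vector $d>0$, we have $\pi_G\big((d_i^{-1}d_j^{-1})_{ij}\big)\in\mathbb{CPP}(G)$ and $(d_id_jA_{ij})_{ij}\in\mathcal C(G)$. Express these statements by (1) and (2), and transfer them to $R$ by Tarski's principle. With $d_i=\epsilon_i$, we obtain a vector $\lambda$ and block matrices $Y,Z\succeq0$ over $R$ such that
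$$
\begin{aligned}
\Phi(Y)&=\pi_G\big((\epsilon_i^{-1}\epsilon_j^{-1})_{ij}\big),&\qquad \mathcal L(Y)&=b,\\
\Phi^*\big((\epsilon_i\epsilon_jA_{ij})_{ij}\big)&=Z+\mathcal L^*(\lambda),& b^T\lambda&\ge0.
\end{aligned}
$$

For a real vector $x>0$, the map $\theta_x:\sum c_\alpha\epsilon^\alpha\mapsto\sum c_\alpha x^\alpha\epsilon^\alpha$ is an automorphism of $R$ that fixes $\mathbb R$. Apply it to the equation containing $Z$, and take the inner product with $Y$. This gives
$$
x^TAx=\langle\theta_x(Z),Y\rangle+\theta_x(b^T\lambda).
$$
Write each block of $Y$ and $Z$ as a sum of positive semidefinite rank-one matrices, and write $b^T\lambda$ as a square. Then $x^TAx=\sum_\nu h_\nu(x)^2$, where each $h_\nu$ has the form
$$
h(x)=\sum_{r=1}^{l}\theta_x(\xi_r)\eta_r,\qquad l\le k,
$$
with $\xi_r,\eta_r\in R$ independent of $x$. Leading terms of squares cannot cancel, and $x^TAx$ is real. So no $h_\nu(x)$ has a negative exponent.

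Fix one such $h$. Gaussian elimination gives a basis of the real span of the $\xi_r$ with distinct valuations. Since $\theta_x$ is $\mathbb R$-linear, we may assume that the $\xi_r$ have distinct valuations $\alpha_r$. Discard terms with $\eta_r=0$, and discard $h$ if none remain. Let $\beta_r$ be the valuation of $\eta_r$, and put $\mu=\min_r(\alpha_r+\beta_r)$. The coefficient of $\epsilon^\mu$ in $h(x)$ is
$$
\sum_{r:\ \alpha_r+\beta_r=\mu}c_rx^{\alpha_r},\qquad c_r\ne0.
$$
It does not vanish identically in $x$, so $\mu\ge0$. The constant term of $h(x)$ is this sum if $\mu=0$, and zero otherwise. Taking constant terms yields (10) for $x>0$, with at most $k$ terms in each $f_\nu$ and exponents in $\mathbb Q^n$.

Finally, let $\alpha$ be a vertex of the convex hull of all exponents of the $f_\nu$. The coefficient of $x^{2\alpha}$ in $\sum f_\nu^2$ is positive, so $2\alpha$ is an exponent of $x^TAx$. Thus all exponents are nonnegative and have coordinate sum one. The identity extends to $x\ge0$ by continuity. ∎

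### 4.2 Rigid segments

A *rigid segment* of $A$ with support $S$ is a family of zeros $z(t)$, with $t$ in an open interval, such that:

- the coordinates outside $S$ vanish;
- the coordinates in $S$ are positive affine functions of $t$, no two of which are proportional.

Given a representation (10), let $g_i=(f_\nu(e_i))_\nu$. This vector lists the coefficients of $x_i$ in the $f_\nu$, and $\|g_i\|^2=A_{ii}$.

Part (i) below extends the classical argument for the Horn form, reproduced in [3, Example 3.4]. Part (ii) controls pairs of nodes that need not lie in the support of a common zero.

**Lemma 4.2.** *Assume (10), with any number of terms in each $f_\nu$.*

*(i) If $z(t)$ is a rigid segment with support $S$, then $\sum_{i\in S}z_i(t)g_i=0$, and $\langle g_i,g_j\rangle=A_{ij}$ for $i,j\in S$.*

*(ii) If each of $i,j$ lies in the support of some rigid segment, then $\langle g_i,g_j\rangle\le A_{ij}$.*

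*Proof.* Let $\phi$ be a fractional form of degree $\delta\le1$ in the variables $x_S$ that vanishes on the segment. We first show that $\phi=0$ if $\delta<1$, and that $\phi$ is linear if $\delta=1$.

At most one $z_i(t)$ with $i\in S$ is constant, and the others have distinct roots. Analytic continuation in $t$ around the root of $z_i$ multiplies $z(t)^\alpha$ by $\exp(2\pi\sqrt{-1}\,\alpha_i)$. Group the terms of $\phi$ by their exponents modulo $\mathbb Z^S$. Different groups have different monodromy characters, since the exponent of a constant coordinate is determined by the others and $\delta$. By linear independence of characters, each group vanishes on the segment.

Two distinct nonnegative exponents with coordinate sum $\delta\le1$ are congruent only if both are unit vectors. All other groups consist of one monomial, which does not vanish on the segment. This proves the assertion about $\phi$.

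(i) Each $f_\nu$ vanishes on the segment. Its restriction to $\mathbb R^S_+$ is therefore linear, and both identities follow.

(ii) Assume $i\ne j$, and let $z(t)$ be a rigid segment whose support $S$ contains $i$. We show that no $f_\nu$ contains $x_i^{1-\beta}x_j^\beta$ with $0<\beta<1/2$. If $j\in S$, this follows from linearity on $\mathbb R^S_+$. Otherwise expand
$$
f_\nu(z(t)+\tau e_j)=\sum_\beta\tau^\beta\phi_\beta(z(t)),
$$
where $\phi_\beta$ has degree $1-\beta$ in $x_S$. The value of the quadratic form at $z(t)+\tau e_j$ is $O(\tau)$ as $\tau\downarrow0$. By (10), the displayed sum is $O(\tau^{1/2})$. For $0<\beta<1/2$, the form $\phi_\beta$ thus vanishes on the segment, and so it is zero.

Exchanging $i$ and $j$ excludes $1/2<\beta<1$. When only $x_i,x_j$ are nonzero, we therefore have
$$
(f_\nu(x))_\nu=g_ix_i+g_jx_j+h\sqrt{x_ix_j}
$$
for some vector $h$. Comparing coefficients of $x_ix_j$ in (10) gives $2A_{ij}=2\langle g_i,g_j\rangle+\|h\|^2$. ∎

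### 4.3 The six excluded minors

**Lemma 4.3.** *Every $H\in\mathcal M_k$ satisfies $\kappa(H)>k$.*

*Proof.* For each graph we give a copositive form $q(x)=x^TAx$ with $A\in\mathbb S(H)$ and examine its representations (10). Lemma 4.1 then gives the bound.

**$K_2$ needs two terms.** The form $(x_1-x_2)^2$ has a negative coefficient, so it is not a sum of squares of monomials.

**$K_3$ needs three terms.** The form $(x_1-x_2+x_3)^2$ has the rigid segment $(t,1,1-t)$, $0<t<1$. Lemma 4.2(i) gives $g_1=g_3=-g_2\ne0$.

**$\Theta(1,2,2)$ needs four terms.** Take
$$
q=(x_u-x_v-x_1+x_2)^2+2x_1x_2.
$$
It has rigid segments $(x_u,x_v,x_1)=(1,t,1-t)$ and $(x_u,x_v,x_2)=(t,1,1-t)$, $0<t<1$. They give $g_u=g_2=-g_v=-g_1\ne0$.

**$\Theta(1,2,2,3)$ needs five terms.** Let the paths be $uv$, $u1v$, $u2v$ and $uabv$. Take
$$
\begin{aligned}
q={}&4(x_u^2-x_ux_v+x_v^2)+4x_1(x_1-x_u+2x_v)+4x_2(x_2-x_v+2x_u)\\
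&+3(x_a^2+x_ax_b+x_b^2-2x_ax_u-2x_bx_v).
\end{aligned}
$$
Fix $x_u,x_v\ge0$ and minimize over the other nonnegative variables. The second and third summands have minima $-(x_u-2x_v)_+^2$ and $-(x_v-2x_u)_+^2$. The last has minimum $-3x_u^2$ if $x_u\ge2x_v$, minimum $-3x_v^2$ if $x_v\ge2x_u$, and minimum $-4(x_u^2-x_ux_v+x_v^2)$ otherwise. In each range the minimum of $q$ is zero. So $q$ is copositive, and the middle range gives the rigid segment
$$
(x_u,x_v,x_a,x_b)=(3,\ 3t,\ 4-2t,\ 4t-2),\qquad 1/2<t<2.
$$
By Lemma 4.2(i), $\langle g_u,g_v\rangle=-2$ and $3g_u+4g_a-2g_b=0$. Hence some $f_\nu$ contains both $x_u$ and $x_v$, and this $f_\nu$ also contains $x_a$ or $x_b$.

Now substitute $x_a=x_u$ and $x_b=x_2=0$ in (10). The left side becomes $(x_u-2x_v-2x_1)^2$, and the coefficients of $x_v$ and $x_1$ in each $f_\nu$ are unchanged. The rigid segment $(x_u,x_v,x_1)=(2,t,1-t)$ of this form gives $g_1=g_v$. By symmetry, $g_2=g_u$. The chosen $f_\nu$ therefore contains $x_1$ and $x_2$ as well, so it has at least five terms.

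**$F_5$ admits no representation (10).** We use a form known to violate DNN exactness for this graph [13]:
$$
q=(x_1-x_2+x_3-x_4+x_5)^2+2(x_1x_4+x_2x_5-x_1x_5).
$$
Its graph has hub $3$ and rim $1,2,4,5$. It is nonnegative on $\mathbb R^5_+$ when $x_2\ge x_1$ or $x_4\ge x_5$. Otherwise $c=x_1-x_2$ and $d=x_5-x_4$ are positive, and $q\ge(c+d)^2-2cd\ge0$.

There are rigid segments $(t,1,1-t)$ on $\{1,2,3\}$ and on $\{3,4,5\}$. They give $g_1=g_3=g_5$. Thus $\langle g_1,g_5\rangle=1>0=A_{15}$, contrary to Lemma 4.2(ii).

**$\Theta(1,2,2,2,2)$ admits no representation (10).** Let $1,2,3,4$ be the inner nodes, put $\ell_j=x_v-jx_u$, and take
$$
q=(x_1+\ell_1)^2+3(x_3+\ell_3)^2+3x_2(x_2-2\ell_2)+x_4(x_4-2\ell_4).
$$
For $(x_u,x_v)=(1,t)$, the minimum over $x_1,\dots,x_4\ge0$ is
$$
(t-1)_+^2-3(t-2)_+^2+3(t-3)_+^2-(t-4)_+^2,
$$
a multiple of the quadratic B-spline. It equals $(t-1)^2$ on $[1,2]$ and $(t-4)^2$ on $[3,4]$. It is concave on $[2,3]$ and zero outside $[1,4]$. So it is nonnegative, and $q$ is copositive by homogeneity and continuity.

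The two ranges on which the spline vanishes give the rigid segments
$$
\begin{aligned}
(x_u,x_v,x_1,x_3)&=(1,\ t,\ 1-t,\ 3-t),&&0<t<1,\\
(x_u,x_v,x_2,x_4)&=(1,\ t,\ t-2,\ t-4),&&t>4.
\end{aligned}
$$
By Lemma 4.2(i),
$$
g_u=-g_1-3g_3=2g_2+4g_4,\qquad g_v=g_1+g_3=-g_2-g_4.
$$
Hence $2g_4=g_u+2g_v=g_1-g_3$. Since $\|g_1\|^2=1$ and $\langle g_1,g_3\rangle=A_{13}=0$, we obtain $\langle g_1,g_4\rangle=1/2>0=A_{14}$. This again contradicts Lemma 4.2(ii). ∎

### 4.4 Equivalence of SDP and DNN reformulations

We can now combine the two bounds.

**Theorem 4.4.** *For every graph $G$ on $N$ and every integer $k\ge1$, the following statements are equivalent.*

*(i) $G$ has no minor in $\mathcal M_k$.*

*(ii) $\pi_G(\mathbb{DNN}^n_k)=\mathbb{CPP}(G)$.*

*(iii) $\zeta(\mathbb{DNN}^n_k)=\zeta(\mathbb{CPP}^n)$ for all constraint sets and all data $Q^p\in\mathbb S(G)$.*

*(iv) There is a set $F\subset\mathbb S(G)$ with a $k$-lift such that*
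$$
\inf_{X\in F}\langle Q,X\rangle=\inf\{x^TQx:x\ge0,\ x_1=1\}\qquad\text{for all }Q\in\mathbb S(G).
$$

*(v) $\kappa(G)\le k$.*

*In particular, $\kappa(G)\in\{1,2,3,4,5,\infty\}$, and $\kappa(G)$ is finite exactly when the full DNN relaxation is equivalent to the CPP problem for all data in $\mathbb S(G)$.*

*Proof.* (i)⇒(ii). By Theorem 3.1, $\pi_G(\mathbb{DNN}^n_k)\subset\mathcal C(G)^*=\mathbb{CPP}(G)$. The opposite inclusion always holds.

(ii)⇒(iii). The objective and the constraints depend only on $\pi_G(X)$.

(iii)⇒(iv). Let $F=\pi_G\{X\in\mathbb{DNN}^n_k:X_{11}=1\}$. It suffices to check that $\zeta(\mathbb{CPP}^n)=\zeta(\Gamma^n)$ when $I_{\rm eq}=I_{\rm ineq}=\emptyset$. This is clear if $\zeta(\Gamma^n)=-\infty$. Otherwise it follows because $Q^0-\zeta(\Gamma^n)e_1e_1^T$ is copositive.

(iv)⇒(v). The right side in (iv) is nonnegative exactly when $Q$ is copositive. Thus $F^*=\mathcal C(G)$, and $\mathbb{CPP}(G)=F^{**}$ has a $k$-lift by (2).

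(v)⇒(i). Apply Lemmas 2.3 and 4.3.

The last assertion follows by taking $k\ge\max\{n,5\}$, since $\mathcal M_k=\mathcal M_5$ for $k\ge5$. ∎

## 5 Examples of QOPs

### 5.1 QOPs with chordal sparsity

Let $G$ be a block-clique graph whose largest clique has $\omega$ nodes. Then $\kappa(G)=\omega$ if $\omega\le4$, and $\kappa(G)=\infty$ otherwise. The formulation of [11], which rests on the completion theorem of Drew and Johnson [6], thus has optimal block order.

For other chordal graphs, clique size does not determine the answer. Let $G$ consist of $m$ triangles on a common edge. All its maximal cliques have three nodes, yet
$$
\kappa(G)=3,\ 4,\ 4,\ \infty\qquad\text{for }m=1,\ 2,\ 3,\ \text{and }m\ge4,\text{ respectively.}
$$
More generally, a chordal graph has finite $\kappa$ exactly when each block is a clique on at most four nodes, $\Theta(1,2,2)$ or $\Theta(1,2,2,2)$. The value five never occurs for chordal graphs.

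### 5.2 QOPs with linear and complementarity constraints

Let each block of $G$ be an edge, a cycle, some $D_r$ or a theta graph with at most four paths. These blocks may be arbitrarily large. Take data in $\mathbb S(G)$ that satisfy the following conditions.

- $I_{\rm ineq}=\emptyset$, and the QOP is feasible.
- Each $Q^p$ $(p\in I_{\rm eq})$ is the sum of a positive semidefinite matrix and a nonnegative matrix.
- $x^TQ^0x\ge0$ whenever $x\ge0$, $x_1=0$ and $x^TQ^px=0$ for all $p\in I_{\rm eq}$.

Squared linear equations and complementarity constraints have the form required in the second condition. The three conditions imply $\zeta(\Gamma^n)=\zeta(\mathbb{CPP}^n)$; see [11, Section 2.5]. By Theorem 4.4, the optimal value of the QOP is $\zeta(\mathbb{DNN}^n_5)$.

### 5.3 QOPs with a sparse Hessian and a dense linear term

Consider
$$
\inf\{y^THy+2c^Ty:\ y\ge0\},
$$
where $H\in\mathbb S(G_0)$ and $c$ is arbitrary. The graph $G$ is obtained from $G_0$ by adding a node adjacent to every other node.

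A component of $G_0$ requires block order two if it has one node, and three if it has two nodes. It requires order four if it has three nodes or is the star $K_{1,3}$. Every other connected graph contains a path on four nodes or $K_{1,4}$. The added node turns these into $F_5$ and $\Theta(1,2,2,2,2)$, so $\kappa(G)=\infty$.

In particular, no fixed SDP feasible set gives the optimal values of all tridiagonal QOPs in four nonnegative variables.

## 6 Concluding remarks

For exact reformulations that depend only on the sparsity graph, DNN constraints on principal submatrices are optimal. No other use of auxiliary variables covers more graphs or lowers the block order. In particular, for a graph with an $F_5$ or $\Theta(1,2,2,2,2)$ minor, no fixed level of any SDP hierarchy for the CPP cone is exact for all data.

The lower bounds concern formulations that work for all data with a given graph. They do not rule out exactness under further assumptions, such as the convexity of subproblems used in [11].

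Two questions are not settled here. The first is whether the $O(n^5)$ blocks in $\mathbb{DNN}^n_5$ can be replaced by linearly many blocks of the optimal order. The second is whether the equivalence between SDP representability and DNN exactness persists when the signs of the off-diagonal data are prescribed as well.
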